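# The worst-case running time of Monte Carlo fictitious play in identical interest games

Claude

*Autonomous unpublished manuscript*

Monte Carlo fictitious play on the strategic form of a game (MCFP-O) looks for a pure Nash equilibrium (NE) by best replying to a single action profile drawn from the players' histories. It is fast in experiments. We determine how slow it can be in identical interest games with $n$ players and at most $m\ge2$ actions each. For $n\ge 3$, the worst-case expected number of iterations is $\exp(\Theta(\rho_n^{\,n(m-1)}))$, with absolute implied constants. Here $\rho_n$ is the growth rate of the $(n-1)$-step Fibonacci numbers, so $\rho_3$ is the golden ratio. For large $nm$, the delay occurs with probability close to one in games that have unique best replies and in which every improvement path has length $O(nm)$. For two players, the worst case is only $(2.529\ldots+o(1))^m$.

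*Key words:* fictitious play, identical interest games, equilibrium computation, worst-case analysis, urn processes

---

## 1. Introduction

A large discrete optimization problem can be treated as a game by giving each player some of the variables and paying every player the objective value. The pure NE of this game are the coordinatewise local optima. Fictitious play (FP), due to Brown (1951), approaches the set of mixed NE in such games (Monderer and Shapley 1996), but its iterations require expectations over all action profiles. Lambert et al. (2005) replace these expectations by growing samples. Dolinskaya et al. (2016) and Swenson et al. (2017) give variants that need one sample per iteration.

Kiatsupaibul et al. (2024) study a single-sample method that has no parameters. In their algorithm MCFP-O, each player draws one of its own past replies, and everyone best replies to the resulting profile. They prove that it stops at a pure NE in coordination games and leave termination in general identical interest games open. To obtain a guarantee, they move to an auxiliary tree game. In their experiments, however, the strategic-form dynamics are the quickest to reach a pure NE.

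We ask how long MCFP-O can run, and how this depends on the numbers of players and actions. Let $\tau(n,m)$ be its worst-case expected number of iterations, and let $N=n(m-1)$. We establish the following.

(i) For all $n\ge3$ and $m\ge2$, $\log\tau(n,m)$ lies between two absolute constant multiples of $\rho_n^N$. In particular,
$$\log\tau(3,m)=\Theta\big((2+\sqrt5)^m\big),\qquad \log\tau(n,2)=\Theta(2^n).$$

(ii) The delay is not caused by ties, rare runs or long improvement paths. For fixed $\varepsilon$ and large $N$, it occurs with probability at least $1-\varepsilon$ in a game with unique best replies and integer payoffs of size $O(N)$.

(iii) Two-player games are different: $\tau(2,m)=(2.529\ldots+o(1))^m$.

The upper bounds contain almost sure termination, but our subject is the rate. With three players, exhaustive search inspects $m^3$ profiles, whereas MCFP-O may need a number of iterations that is doubly exponential in $m$.

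The closest lower bounds that we know concern FP with exact expectations. Panageas et al. (2023) construct two-player identical interest games that take $2^{\Omega(m\log m)}$ iterations. Anagnostides et al. (2026) obtain $(\Omega(2^n))!$ iterations with $n$ players and two actions, using an exponentially long improvement path. In both works, the logarithm of the bound is at most nearly linear in the size of the payoff table, and the delay comes from accumulated payoffs. For MCFP-O with three players, the logarithm is itself exponential in $m$, and we prove a matching upper bound. The delay also has a different cause. To discover an action, a player may need to see several rare actions in the same draw.

Several of our tools have precedents.

- Repeated multiplication of small probabilities underlies the layered induction of Azar et al. (1999), and generalized Fibonacci numbers appear in its refinement by Vöcking (2003). Anagnostides et al. (2025) exhibit doubly exponentially small quantities in three-player potential games, in connection with equilibrium refinements.
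- Our upper bound enlarges a set of frequent actions in stages, as in the density lemmas for reaction networks and population protocols (Doty 2014, Alistarh et al. 2017). The device of starting from several of the most frequent states appears in arXiv:2612.19843.
- The rest points of the mean dynamics of MCFP-O are the best-reply matching equilibria of Droste et al. (2003).
- The two-player analysis adapts methods for depths in random recursive trees (Devroye 1987, Pittel 1994).

Two further ingredients are needed here. One is a potential function that gives the exact growth rate. The other is a construction that holds the histories in a mixed state although all players share one objective.

Our results are worst-case statements about the strategic-form algorithm. They do not address typical games or the tree algorithms.

Section 2 gives the model and the theorems. Section 3 proves the upper bound for $n\ge3$. Section 4 introduces ladder games, and Section 5 uses them to prove the lower bound. Section 6 treats two players.

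## 2. Identical interest games in strategic form

Let $\mathcal G(n,m)$ be the class of games with players $1,\dots,n$, action sets $\mathcal X_i$ of size at most $m$, and a common utility $u:\prod_i\mathcal X_i\to\mathbb R$. A profile is a *pure NE* if no unilateral change increases $u$. It is *optimal* if it maximizes $u$. A *line* of player $i$ is a set of profiles obtained by fixing the actions of all the other players.

Let $f_i^t(x)$ be the fraction of the first $t$ iterations in which player $i$ replied with action $x$. We call it the *frequency* of $x$.

**MCFP on the strategic form (MCFP-O; Kiatsupaibul et al. 2024)**

**Step O.1** *Draw.* In iteration $t$, each player $i$ independently draws an action from $f_i^{t-1}$, or uniformly from $\mathcal X_i$ if $t=1$.

**Step O.2** *Reply.* Each player chooses a best reply to the actions drawn by the others, breaking ties independently and uniformly. Call the profile of replies $\mathbf p_R^t$.

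**Step O.3** *Test and update.* Stop if $\mathbf p_R^t$ is a pure NE. Otherwise add the replies to the histories and begin iteration $t+1$.

Let $T$ be the first $t$ for which $\mathbf p_R^t$ is a pure NE, and let
$$\tau(n,m)=\sup_{\mathcal G(n,m)}E[T].$$
In the analysis we let the process continue after $T$. We write $\mathcal F_t$ for the history through iteration $t$. Logarithms are natural.

For $d\ge3$, define $\rho_d>1$ by
$$\sum_{h=1}^{d-1}\rho_d^{-h}=1,\qquad\text{or equivalently}\qquad \rho_d=2-\rho_d^{-(d-1)}. \tag{1}$$
Thus $\rho_3=(1+\sqrt5)/2$, and $\rho_d$ increases to $2$. Recall that $N=n(m-1)$.

**THEOREM 1.** *There are absolute constants $c,C>0$ such that, for all $n\ge3$ and $m\ge2$,*
$$c\,\rho_n^N\le\log\tau(n,m)\le C\rho_n^N .$$

**THEOREM 2.** *For each $\varepsilon\in(0,1)$ there are positive constants $c_\varepsilon,C_\varepsilon,N_\varepsilon,m_\varepsilon$ with the following property. If $n\ge3$, $m\ge2$ and $N\ge N_\varepsilon$, then some game in $\mathcal G(n,m)$ satisfies (i) and (ii).*

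*(i) All best replies are unique, the payoffs are integers of absolute value at most $C_\varepsilon N$, and every pure NE is optimal. If $m\ge m_\varepsilon$, the pure NE is unique.*

*(ii) There is an action, used in every pure NE, whose frequency with probability at least $1-\varepsilon$ never exceeds $\exp(-c_\varepsilon\rho_n^N)$. On this event, $T\ge\exp(c_\varepsilon\rho_n^N)$.*

**THEOREM 3.** *Let $\theta=0.4639\ldots$ be the solution in $(0,1)$ of $1+\log\theta=\theta/2$. Then $\log\tau(2,m)=(2\theta+o(1))m$ as $m\to\infty$. Here $e^{2\theta}=2.529\ldots$.*

We use two standard inequalities. The Chernoff bound says that a sum of independent indicators with mean $\mu$ is below $(1-\gamma)\mu$ with probability at most $e^{-\gamma^2\mu/2}$. By coupling, it also applies when conditional success probabilities are bounded below. Azuma's inequality says that a real martingale starting at $0$, with increments bounded by $2$, exceeds $a$ in absolute value after $t$ steps with probability at most $2e^{-a^2/(8t)}$.

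## 3. An upper bound for three or more players

Write $\rho=\rho_n$. For $w\in[0,\infty)^n$ with sorted entries $w_{(1)}\ge\dots\ge w_{(n)}$, define
$$\Psi(w)=\sum_{r=1}^{n-1}w_{(r)},\qquad \Phi(w)=\sum_{r=1}^{n}\beta_rw_{(r)},\qquad \beta_r=\sum_{h=1}^{n-r}\rho^{-h}.$$
Then $1=\beta_1\ge\dots\ge\beta_{n-1}>1/2$ and $\beta_n=0$. Also $\rho\beta_r=1+\beta_{r+1}$ for $r<n$.

The value $\Phi(w)$ is the maximum of $\sum_i\beta_{\pi(i)}w_i$ over permutations $\pi$. Hence $\Phi$ is monotone, and for $v\ge0$,
$$\Phi(w+v)\le\Phi(w)+\sum_iv_i,\qquad \Psi(w)\le2\Phi(w),\qquad \sum_iw_i\le3\Phi(w). \tag{2}$$

**LEMMA 1.** *If $w'$ is obtained from $w$ by replacing at most $k$ entries with $\Psi(w)$, then $\Phi(w')\le\rho^k\Phi(w)$.*

*Proof of Lemma 1.* After one replacement, the sorted vector is at most $(\Psi(w),w_{(1)},\dots,w_{(n-1)})$. Its $\Phi$-value is therefore at most
$$\sum_{r<n}(1+\beta_{r+1})w_{(r)}=\rho\Phi(w).$$
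A replacement decreases no entry, and so does not decrease $\Psi$. The general case follows by iteration and monotonicity. ■

A *box* is a product $D=\prod_iD_i$ of nonempty sets $D_i\subseteq\mathcal X_i$. Its *size* is $\sum_i(|D_i|-1)$, which is at most $N$. Define the vector $w(D,t)$ by
$$w_i(D,t)=-\log\min_{x\in D_i}f_i^t(x).$$

**LEMMA 2.** *At every time $t\ge1$ there is a box $D$, of some size $j$, with $\Phi(w(D,t))\le1+2j^2$.*

*Proof of Lemma 2.* Select a most frequent action of each player. List the frequencies of all remaining actions, of all players, as $g_1\ge g_2\ge\cdots$. Let $j$ be the largest index with $g_j\ge2^{-j-1}$, or $j=0$ if there is none. Form $D$ from the selected actions and the first $j$ actions on the list.

At most $j$ players have $|D_i|\ge2$, and each of them has $w_i\le j+1$. The total frequency outside the box is at most $\sum_{l>j}2^{-l-1}\le1/2$. Since $-\log(1-\mu)\le2\mu$ for $\mu\le1/2$, the other players contribute at most $1$ to $\sum_iw_i$. Thus $\Phi\le j(j+1)+1\le 1+2j^2$. ■

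**LEMMA 3.** *Fix the history through time $t$ and a box $D$ of size $j$ that contains no pure NE. Suppose that $w=w(D,t)$ is finite, and put $p=e^{-\Psi(w)-j-1}$. With probability at least $1-e^{-tp/8}$, there is a box $D'$ of size $j'>j$ such that*
$$\Phi(w(D',2t))\le\rho^{\,j'-j}\Phi(w)+6j'^2 .$$

*Proof of Lemma 3.* For $t\le s\le2t$, let $e_i(s)$ count the replies of player $i$ outside $D_i$ during $(t,s]$. Put $e(s)=\sum_ie_i(s)/t$.

Every frequency at time $s$ is at least half its value at time $t$, so $w_i(D,s)\le w_i+1$. If $D_i=\{x\}$, we have the better estimate
$$f_i^s(x)=\frac{tf_i^t(x)+s-t-e_i(s)}{s}\ge f_i^t(x)\,\frac{s-e_i(s)}{s}.$$
Since $s-e_i(s)\ge t$, this gives $w_i(D,s)\le w_i+e_i(s)/t$. At most $j$ players have $|D_i|\ge2$. Hence
$$\sum_i\big(w_i(D,s)-w_i\big)^+\le j+e(s). \tag{3}$$

Let $\mathbf x$ maximize $u$ on $D$. It is not a pure NE, so some player $i$ has a strictly improving deviation. All best replies of that player to $\mathbf x_{-i}$ then lie outside $D_i$. While $e(s)\le1$, inequality (3) shows that $\mathbf x_{-i}$ is drawn next with probability at least $p$. By the Chernoff bound, $e(2t)\ge p/2$ with probability at least $1-e^{-tp/8}$. Assume that this happens.

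For each action outside the box, divide the number of its occurrences as a reply in $(t,2t]$ by $t$. List these numbers as $g_1\ge g_2\ge\cdots$. Each is at most $1$, and their sum is $e(2t)\ge p/2$. So there is a largest index $k\ge1$ with $g_k\ge p2^{-k-1}$, and $e(2t)\le k+1$. Add the first $k$ listed actions to obtain $D'$, of size $j'=j+k$.

Each added action has frequency at least $p2^{-k-2}$ at time $2t$. A player who receives new actions therefore has $w_i(D',2t)\le\Psi(w)+j'+3$. By (3), the entries of the other players increase by at most $j'+1$ in total. Lemma 1 and (2) give
$$\Phi(w(D',2t))\le\rho^k\Phi(w)+k(j'+3)+j'+1\le\rho^k\Phi(w)+6j'^2.\qquad ■$$

*Proof of the upper bound in Theorem 1.* Fix $t\ge1$ and start with the box from Lemma 2. Apply Lemma 3 on $(t,2t]$, then on $(2t,4t]$, and so on, until the box contains a pure NE. If all applications succeed, at most $N$ are needed. Throughout, a box of size $j$ satisfies
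$$\rho^{-j}\Phi\le1+6\sum_{h=1}^{j}h^2\rho^{-h}\le B:=1+6\sum_{h\ge1}h^2\rho_3^{-h}.$$
Put $q=\exp(-(3B+2)\rho^N)$. By (2) and $N\le\rho^N$, every application has $p\ge q$.

Suppose that the box at time $s$ contains a pure NE $\mathbf x$. In each iteration of $(s,2s]$, the profile $\mathbf x$ is drawn with conditional probability at least $2^{-n}e^{-3B\rho^N}$. Given that draw, the reply is $\mathbf x$ with probability at least $m^{-n}$. Since $(2m)^{-n}\ge e^{-2N}$, the product is at least $q$.

A union bound over the at most $N+1$ intervals gives
$$P(T>2^{N+1}t)\le(N+1)e^{-tq/8}.$$
Summing over $t$ yields $E[T]\le2^{N+1}(1+8(N+1)/q)\le\exp(C\rho^N)$. ■

## 4. Ladder games

We next construct paths on which the growth allowed by Lemma 1 is attained.

EXAMPLE 1. Let three players take turns switching to new actions, numbered $1,2,3,\dots$, with the utility increasing at each switch. Suppose that action $k$ is mainly found as the reply to actions $k-1$ and $k-2$. The players draw independently, so one expects $f(k)\approx f(k-1)f(k-2)$. Then $-\log f(k)$ grows like the Fibonacci numbers, provided that the first two actions of the path stay rare. This section makes the recursion rigorous. Section 5 keeps the first two actions rare. ◁

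Fix integers $3\le n'\le\nu\le n$ and $r,r'\ge0$, and a profile $P_0$ of players $1,\dots,\nu$. A *ladder* consists of $r$ rounds in which players $1,\dots,n'$ move in order, followed by $r'$ rounds in which players $1,\dots,\nu$ move in order. It has $L=rn'+r'\nu\ge1$ steps.

At step $k$, the mover switches to a new action, called *rung $k$*, and the profile becomes $P_k$. The actions of players $\nu$ and $\nu-1$ in $P_0$ are called rungs $0$ and $-1$. We write $f^t(k)$ for the frequency of rung $k$.

DEFINITION 1. A game is a *ladder game* if it has a ladder with two properties.

(a) Every pure NE uses rung $L$.

(b) A rung $k\ge1$ is a best reply only if the actions of the other players among $1,\dots,\nu$ agree with some $P_l$ that contains rung $k$.

Set $d_k=n'$ for $k\le(r+1)\nu$ and $d_k=\nu$ for larger $k$. For $k\ge1$, the profile $P_k$ contains every rung $j$ in the range
$$\max(-1,\,k-d_k+1)\le j\le k. \tag{4}$$
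Indeed, a player who moves at step $j$ does not move again before step $j+n'$, or before step $j+\nu$ if $j>rn'$. The owner of rung $j\in\{-1,0\}$ does not move before step $\nu+j$.

Define
$$G_k=\prod_{j=1}^k\rho_{d_j},\qquad F_k=\tfrac12\big(G_k+1+k/2\big)\quad(k\ge0),\qquad F_{-1}=1.$$
Then $F_0=1$, $F_1>3/2$, and $F_k\ge F_{k-1}+1/4$ for $k\ge1$.

**LEMMA 4.** *For $k\ge1$, the sum of $F_j$ over the indices $j<k$ in (4) is at least $F_k+k/8$.*

*Proof of Lemma 4.* Put $G_{-1}=h_{-1}=1$ and $h_j=1+j/2$ for $j\ge0$, so that $F_j=(G_j+h_j)/2$. Let $\rho=\rho_{d_k}$. By (1),
$$G_k=\sum_{j=k-d_k+1}^{k-1}G_k\rho^{\,j-k}.$$
The sequence $d_j$ is nondecreasing, so a term with $j\ge0$ is at most $G_j$. A term with $j<0$ is at most $\rho^j$. By (1), the terms with $j<0$, if there are any, total at most $1=G_{-1}$. Thus the $G_j$ in question sum to at least $G_k$.

The range also includes $k-1$ and $k-2$. The difference $h_{k-1}+h_{k-2}-h_k$ equals $1/2$ for $k=1$ and $(k-1)/2$ for $k\ge2$, so it is at least $k/4$. Averaging the two estimates proves the lemma. ■

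**LEMMA 5.** *Fix a history through time $t_0\ge1$ in which action $x$ of player $i$ has never been a reply. Let $\sigma\ge t_0$ be a stopping time, possibly infinite. Suppose that for $t_0\le t<\sigma$ the next reply is $x$ with conditional probability at most $p$. Then, for $b>0$,*
$$P\big(f_i^t(x)>b\text{ for some }t\le\sigma\big)\le p/b .$$

*Proof of Lemma 5.* We may assume $p\le1$. Up to time $\sigma$, the indicators of the reply $x$ can be coupled below independent Bernoulli($p$) variables. The running averages of those variables form a nonnegative reverse martingale with mean $p$. Apply Doob's maximal inequality. ■

For $0<\delta\le1/16$, put $\eta(\delta)=2\sum_{k\ge1}\delta^{k/8}$. This tends to $0$ with $\delta$.

**PROPOSITION 1.** *In a ladder game, fix a history through time $t_0\ge1$ in which no rung $k\ge1$ has been a reply. Let $\sigma\ge t_0$ be a stopping time such that $f^t(-1),f^t(0)\le\delta$ for $t_0\le t<\sigma$. With probability at least $1-\eta(\delta)$, at every finite $t\le\sigma$ we have*
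$$f^t(k)\le\delta^{F_k}\qquad(1\le k\le L). \tag{5}$$

*Proof of Proposition 1.* Let $\sigma'$ be the minimum of $\sigma$ and the first time at which (5) fails. Fix $t_0\le t<\sigma'$ and $k\ge1$.

Suppose that $P_l$ contains rung $k$. The draws of the other ladder players agree with $P_l$ with probability at most $\delta^{E_l}$, where $E_l$ is the sum of $F_j$ over the rungs $j\ne k$ in $P_l$. Lemma 4 gives $E_k\ge F_k+k/8$. Each later step adds a rung and removes at most one rung of smaller index, so it increases $E_l$ by at least $1/4$.

By Definition 1(b) and $\delta^{1/4}\le1/2$, rung $k$ is the next reply with probability at most $2\delta^{k/8}\delta^{F_k}$. Apply Lemma 5 with $\sigma'$ and $b=\delta^{F_k}$, and sum over $k$. ■

We record two consequences of (5):
$$\sum_{k\ge1}f^t(k)\le2\delta^{3/2},\qquad f^t(L)\le e^{-G_L}. \tag{6}$$
The second uses $F_L\ge G_L/2$ and $\log(1/\delta)>2$. If (5) holds at all times, then Definition 1(a) gives $1/T\le f^T(L)\le e^{-G_L}$, so that $T\ge e^{G_L}$.

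**LEMMA 6.** *Suppose that $\nu=n$ or $r'=0$, and that $n-n'$, $r$ and $N-L$ are all at most some $\Delta\ge0$. Then $G_L\ge c(\Delta)\rho_n^N$, where $c(\Delta)>0$ depends only on $\Delta$.*

*Proof of Lemma 6.* All but at most $(r+1)n\le(\Delta+1)(n'+\Delta)$ factors of $G_L$ equal $\rho_n$. By (1), each exceptional factor is at least
$$\rho_{n'}\ge\rho_n\big(1-\tfrac12\rho_3^{1-n'}\big).$$
The quantity $(1-\frac12\rho_3^{1-n'})^{(\Delta+1)(n'+\Delta)}$ is bounded away from zero over $n'\ge3$. Finally, $\rho_n^L\ge2^{-\Delta}\rho_n^N$. ■

## 5. Analysis of the lower bound

We now build ladder games in which rungs $-1$ and $0$ stay rare forever. Only a bounded number of actions may be spent on this, since each action withheld from the ladder costs a factor of about $\rho_n$ in $G_L$. We use one construction for large $m$ and another for bounded $m$.

Fix $\varepsilon\in(0,1)$. Choose $\delta\le2^{-12}$ so small that
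$$4\delta+3\delta^{1/2}+\eta(\delta)\le\varepsilon. \tag{7}$$

### 5.1. Many actions

We begin with an auxiliary process on the integers. Three players draw from their histories as in MCFP-O. Their first replies are $(0,0,0)$. After that, they reply to a draw $(x,y,z)$ with
$$(1-y-z,\ -x-z,\ -x-y). \tag{8}$$
The first player wants the sum to be $1$, and the other two want it to be $0$. This disagreement spreads out the histories.

Fix an integer $H\ge\delta^{-2}$. Let $\chi$ range over the functions $g\mapsto e^{2\pi\mathrm i jg/H}$ with $1\le j<H$. Write $\hat f_x^t,\hat f_y^t,\hat f_z^t$ for the averages of $\chi$ over the three histories.

**LEMMA 7.** *In the auxiliary process, $\hat f_x^t,\hat f_y^t,\hat f_z^t\to0$ in probability for each $\chi$.*

*Proof of Lemma 7.* Let $\omega=\chi(1)\ne1$ and $V_t=|\hat f_x^t|^2+|\hat f_y^t|^2+|\hat f_z^t|^2$. The conditional means of $\chi$ at the next three replies are
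$$\omega\,\overline{\hat f_y^t\hat f_z^t},\qquad \overline{\hat f_x^t\hat f_z^t},\qquad \overline{\hat f_x^t\hat f_y^t}.$$
Expanding the squares gives
$$E[V_{t+1}\mid\mathcal F_t]\le V_t+\frac{2}{t+1}\Big(|\omega+2|\,|\hat f_x^t\hat f_y^t\hat f_z^t|-V_t\Big)+\frac{12}{(t+1)^2}.$$
The three averages have modulus at most $1$, so the arithmetic–geometric mean inequality gives $|\hat f_x^t\hat f_y^t\hat f_z^t|\le V_t/3$. With $\kappa=1-|\omega+2|/3\in(0,2/3]$, we obtain
$$E[V_{t+1}]\le\Big(1-\frac{2\kappa}{t+1}\Big)E[V_t]+\frac{12}{(t+1)^2}.$$
Hence $E[V_t]\to0$. ■

Choose $t_0$ so large that two conditions hold. First, with probability at least $1-\delta$, all $3(H-1)$ averages have modulus at most $\delta/4$ at time $t_0$. Second,
$$12H\sum_{t>t_0}e^{-\delta^2t/256}\le\delta. \tag{9}$$
Then choose a multiple $M$ of $H$ with $M>2^{t_0}+1$, and put $K=2M$. All these constants depend only on $\varepsilon$.

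The rule (8) has cycles, so no identical interest game follows it exactly. The next construction follows it except on a small set of draws.

**The core.** Represent $\mathbb Z_K$ by $\{-M+1,\dots,M\}$. Call $(x,y,z)\in\mathbb Z_K^3$ *good* if $x+y+z\equiv s\pmod K$ for some $s\in\{0,1\}$. For a good triple with $x\ne M$, put
$$v(x,y,z)=2(x+M)-s\in[1,2K-2].$$
The $2K$ good triples with $x=M$ form a cycle, in which neighbors differ in one coordinate. Give them the values $v=2K,\dots,4K-1$ in order around the cycle. Call the last one $(M,y^*,z^*)$.

Every good triple other than $(M,y^*,z^*)$ can be improved by changing one coordinate. If $x\ne M$, increase $x$ by one when $s=0$, and decrease $y$ by one when $s=1$. If $x=M$, advance along the cycle.

**The game.** Let $m\ge K+2$. Players $n-2,n-1,n$ are the *core players*. Their *basic* actions are the elements $x,y,z$ of $\mathbb Z_K$. Every other player has the single basic action $0$. Add the rungs of a ladder with $\nu=n$ and $P_0=(0,\dots,0,M,y^*,z^*)$, as follows.

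- If $n\ge6$, take $n'=n-3$, $r=K-1$ and $r'=m-K$.
- If $n\le5$, take $n'=n$, $r=0$ and $r'=m-K$.

Each player has between $m-K$ and $m$ actions, and $N-L\le5K$. Define
$$u(\mathbf x)=\begin{cases}4K-1+l&\text{if }\mathbf x=P_l,\\ v(x,y,z)&\text{if all actions are basic and the core triple }(x,y,z)\text{ is good},\\ -|\{i:x_i\ne0\}|&\text{otherwise.}\end{cases}$$
The first two cases agree at $P_0$. Call the profiles in these two cases *positive*.

Positive profiles on the same line have distinct utilities. The best reply on a line is its best positive profile if it has one, and is action $0$ otherwise. Best replies are therefore unique, and Definition 1(b) holds.

The all-zero profile is positive. Any nonpositive profile can be improved by changing a nonzero action to $0$. Every positive profile other than $P_L$ can be improved within the core or along the ladder. Thus $P_L$ is the only pure NE, and the game is a ladder game that satisfies Theorem 2(i).

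Let $\Lambda$ be the event that the last two players draw basic actions with $y+z\equiv M$ or $M+1\pmod K$. Call a draw *regular* if all its actions are basic, $x\ne M$, and $\Lambda$ does not occur. We need two facts.

(A) *Player $n-2$ replies with $M$ only on $\Lambda$.* A positive profile with $x=M$ is either a good basic profile or some $P_l$. In the latter case its core is $(M,y^*,z^*)$, because player $n-2$ is the first core player to move on the ladder.

(B) *On a regular draw, the core players reply by (8) modulo $K$, and the others reply with $0$.* No $P_l$ has a basic $x\ne M$, and any $P_l$ with basic $y,z$ has $(y,z)=(y^*,z^*)$. So no line through a regular draw meets the ladder. The two good triples on the line of player $n-2$ have $x\neq M$, and $v$ favors the one with $s=1$. On the lines of the other two core players, $v$ favors $s=0$.

**PROPOSITION 2.** *There is an $m_\varepsilon$ such that, for all $m\ge m_\varepsilon$ and $n\ge3$, inequality (5) holds at all times in this game with probability at least $1-\varepsilon$.*

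*Proof of Proposition 2.* The first reply is all zero if the first draw has at least two nonbasic actions and lies on no line through any $P_l$. These conditions fail with probability at most
$$\frac{2K}{m}+(L+1)\,n\,(m-K)^{1-n}\le\frac{2K}m+\frac{9m}{(m-K)^2}.$$
Here we used $L+1\le nm$ and the fact that $n^2(m-K)^{1-n}$ decreases in $n\ge3$. Choose $m_\varepsilon\ge K+2$ so that this bound is at most $\delta$ for all $m\ge m_\varepsilon$.

The first $t$ replies of the auxiliary process have absolute value at most $2^{t-1}-1$. By (B) and the choice of $M$, after an all-zero first reply the core follows the auxiliary process through time $t_0$. So with probability at least $1-2\delta$, the history at $t_0$ contains neither a rung $k\ge1$ nor the action $x=M$, and all the averages have modulus at most $\delta/4$. Condition on such a history.

The functions $\chi$ are well defined on $\mathbb Z_K$. Extend them by zero to nonbasic actions. Let $\sigma$ be the first time $t\ge t_0$ at which one of the following fails:

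(I) $|\hat f_x^t|,|\hat f_y^t|,|\hat f_z^t|\le\delta/2$ for every $\chi$;

(II) $f_{n-2}^t(M)\le\delta^{3/2}$;

(III) inequality (5).

Suppose $t_0\le t<\sigma$. By Fourier inversion modulo $H$, each basic action of a core player has frequency at most $1/H+\delta/2\le\delta$. This applies in particular to rungs $-1$ and $0$. Proposition 1 shows that (III) fails at a finite $\sigma$ with probability at most $\eta(\delta)$.

Fourier inversion and the independence of the draws also give
$$P(\Lambda\mid\mathcal F_t)\le2(1/H+\delta^2/4)\le3\delta^2 .$$
By (A) and Lemma 5, (II) fails at a finite $\sigma$ with probability at most $3\delta^{1/2}$.

By (6), (II) and the last display, the next draw is irregular with probability at most $4\delta^{3/2}$. On a regular draw, (B) says that $\chi$ of the reply of player $n-2$ equals $\chi(1)\overline{\chi(y)\chi(z)}$. Both quantities always have modulus at most $1$. So the conditional mean of $\chi$ at that reply has modulus at most
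$$\delta^2/4+8\delta^{3/2}\le\delta/4 .$$
The same holds for the other two core players.

Consequently, for $t_0\le t\le\sigma$, each average in (I) has modulus at most $\delta/4+|W_t|/t$. Here $W$ is a complex martingale that starts from $0$ at time $t_0$, is stopped at $\sigma$, and has increments of modulus at most $2$. Azuma's inequality for its real and imaginary parts gives
$$P(|W_t|>\delta t/4)\le4e^{-\delta^2t/256}.$$
By (9), (I) fails at a finite $\sigma$ with probability at most $\delta$.

The total probability of failure is at most $3\delta+3\delta^{1/2}+\eta(\delta)$, which is at most $\varepsilon$ by (7). ■

### 5.2. Many players

When $m$ is bounded, we reserve a bounded number of players instead. A *group* consists of four players with actions $\pm1$. It is *even* if the product of its actions is $+1$.

**LEMMA 8.** *Run MCFP-O without stopping on one group, with utility $1$ when the group is even and $0$ otherwise. With positive probability, the conditional probability that the next draw is even stays at most $17/32$ for all $t\ge1$.*

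*Proof of Lemma 8.* Let $\mu_i^t$ be the average of player $i$'s history. The next draw is even with probability $(1+\mu_1^t\mu_2^t\mu_3^t\mu_4^t)/2$. Each reply is the product of the other three drawn actions.

Fix a profile $\mathbf s$ that is not even. The reply to $\mathbf s$ is $-\mathbf s$, and conversely. For any even $t_1$, the first $t_1$ draws are $\mathbf s,-\mathbf s,\mathbf s,\dots$ with positive probability. On this event the product of the four averages is nonpositive through time $t_1$, and all four averages vanish at $t_1$.

While all $|\mu_i^t|\le1/2$, each reply has conditional mean at most $1/8$ in absolute value. By Azuma's inequality, the probability that some $|\mu_i^t|$ exceeds $1/2$ after $t_1$ is at most $8\sum_{t>t_1}e^{-9t/512}$. This is below $1/2$ for large $t_1$. If no average exceeds $1/2$ in absolute value, their product is at most $1/16$. ■

Choose $q_0$ with $(17/32)^{q_0}\le\delta^2$. Then choose $q\ge q_0$ so that, among $q$ independent groups, at least $q_0$ have the property in Lemma 8 with probability at least $1-\delta$.

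**The game.** Let $n\ge4q+5$, and put $\nu=n-4q$ and $n'=\nu-2$. There are three kinds of players.

- Players $1,\dots,n'$ are *climbers*, with actions $0,\dots,m-1$.
- Players $\nu-1$ and $\nu$ are *signal players*, with actions $0$ and $1$.
- The remaining players form $q$ groups.

Use the ladder with $P_0=(0,\dots,0,1,1)$, $r=m-1$ and $r'=0$, in which a climber's $j$th move is to action $j$.

Let $u_0=l+1$ if players $1,\dots,\nu$ play $P_l$. Otherwise let $u_0$ be minus the number of climbers with a nonzero action. Let $I$ be the indicator that all groups are even, and let $A=L+n+2$, which exceeds the range of $u_0$. Define
$$u=3A\,|\{\text{even groups}\}|+A\,|\{\text{signal players whose action equals }I\}|+u_0 .$$

All best replies are unique. A group member makes its group even. A signal player replies with $I$. A climber chooses the highest ladder profile on its line, or action $0$ if there is none. In a pure NE, therefore, all groups are even, both signals are $1$, and players $1,\dots,\nu$ play $P_L$. All such profiles are optimal. The game is a ladder game with integer payoffs of size $O(qN)$.

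**PROPOSITION 3.** *There is an $n_\varepsilon$ such that, for all $n\ge n_\varepsilon$ and $2\le m<m_\varepsilon$, inequality (5) holds at all times in this game with probability at least $1-\varepsilon$.*

*Proof of Proposition 3.* The groups evolve as independent copies of the process in Lemma 8. Let $\sigma_1$ be the first $t\ge1$ at which the conditional probability of drawing $I=1$ exceeds $\delta^2$. By the choice of $q$, we have $P(\sigma_1<\infty)\le\delta$.

The first reply contains some rung $k\ge-1$ with probability at most $2^{-q}+(L+1)\,n\,2^{1-\nu}$. This is at most $\delta$ for large $n$, uniformly in $m<m_\varepsilon$.

Suppose that the first reply contains no rung. By Lemma 5, both signal frequencies $f^t(-1)$ and $f^t(0)$ stay at most $\delta$ through $\sigma_1$, except with probability $2\delta$. Apply Proposition 1 with $t_0=1$, taking $\sigma$ to be the minimum of $\sigma_1$ and the first time a signal frequency exceeds $\delta$. The total probability of failure is at most $4\delta+\eta(\delta)\le\varepsilon$. ■

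*Proof of Theorem 2.* Propositions 2 and 3 cover all but finitely many pairs $(n,m)$, and $N_\varepsilon$ can be chosen to exclude the rest. Part (i) was checked with each construction.

In Section 5.1, Lemma 6 applies with $\Delta=5K$. In Section 5.2, we have $N-L=(4q+2)(m-1)$, so it applies with $\Delta=(4q+2)m_\varepsilon$. In both cases $G_L\ge c_\varepsilon\rho_n^N$. Part (ii) follows from (6), with rung $L$ as the action. ■

*Proof of the lower bound in Theorem 1.* Theorem 2 with $\varepsilon=1/2$ gives $\log\tau(n,m)\ge c_{1/2}\rho_n^N-\log2$ for large $N$. This proves the claim for all but finitely many pairs $(n,m)$.

For the remaining pairs, let two players play a $2\times2$ coordination game and give each other player one action. With probability $1/2$ the first reply is miscoordinated, so $\tau(n,m)\ge3/2$. Decreasing $c$ completes the proof. ■

REMARK 1. The payoffs in Theorem 2 are integers of size $O(N)$ for fixed $\varepsilon$. So every sequence of strictly improving unilateral moves has length $O(N)$, and a maximal such sequence ends at an optimal profile. Also, changing each payoff by less than $1/2$ changes no best reply. The slow games therefore include an open set of payoff tables. ◁

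## 6. Two players

With two players, a reply depends on a single draw, and the frequencies of different actions are no longer multiplied along the path. A product appears only in the stopping test, which needs both equilibrium actions at once. By time $t$, these actions must therefore have frequency of about $t^{-1/2}$. This requirement determines $\theta$.

*Proof of Theorem 3.* **Lower bound.** Let $m\ge2$. Label the actions $1,\dots,2m$, giving the odd labels to player 1 and the even labels to player 2. The pair $\{k,k+1\}$ has utility $k$, and all other pairs have utility $0$. The best reply to $k<2m$ is $k+1$, and the best reply to $2m$ is $2m-1$. The only pure NE is $\{2m-1,2m\}$.

Condition on the first draw being $(1,2)$, which has probability $m^{-2}$. Put $\lambda=1/\theta>1$, and let $Y_t$ be the sum of $\lambda^{\text{label}}$ over both histories. Then $Y_1\le2\lambda^3$ and
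$$E[Y_{t+1}\mid\mathcal F_t]\le(1+\lambda/t)Y_t\le(1+1/t)^\lambda Y_t .$$
So $Y_t/t^\lambda$ is a nonnegative supermartingale. With probability at least $3/4$, it never exceeds $8\lambda^3$.

Stopping at iteration $t+1$ requires both drawn labels to be at least $2m-2$. While $Y_t\le8\lambda^3t^\lambda$, this has conditional probability at most $(8\lambda^{5-2m}t^{\lambda-1})^2$. The sum of these bounds over $t<t_1$ is at most $64\lambda^{10-4m}t_1^{2\lambda-1}$. This is at most $1/4$ for $t_1=\lfloor c\lambda^{4m/(2\lambda-1)}\rfloor$, where $c>0$ is a small absolute constant.

The equation defining $\theta$ gives $4\log\lambda/(2\lambda-1)=2\theta$. Hence $E[T]\ge\lfloor ce^{2\theta m}\rfloor/(2m^2)$.

**Upper bound.** Take any game in $\mathcal G(2,m)$. For an action $a$ of either player, let $v(a)$ be the largest utility attainable when $a$ is played. The *level* of $a$ is the number of distinct values of $v$ below $v(a)$. Levels lie in $\{0,\dots,2m-1\}$.

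If $b$ is a best reply to $a$, then $v(b)\ge v(a)$, with equality only if the pair is a pure NE. Call $a$ an *equilibrium action* if it belongs to a pure NE. Every reply to any other action has a strictly higher level.

Among the $2t$ entries of the two histories, let $Z_l(t)$ count those of level at least $l$. Let $Q(t)$ count those that are equilibrium actions.

Fix $\vartheta\in(\theta,1)$, so that $e\vartheta>e^{\vartheta/2}$. For positive integers $d$ and $h$, put
$$r=\lfloor\vartheta hd\rfloor,\qquad \alpha=\frac1{h+2},\qquad \Gamma=2e^{\vartheta d}.$$
As $h\to\infty$, $\binom rd\alpha^d\to(\vartheta d)^d/d!$. By Stirling's formula, for every large $d$ we can therefore fix $h$ with
$$\binom rd\alpha^d\ge\sqrt\Gamma. \tag{10}$$
Below, the constants $c,C>0$ depend only on $\vartheta,d,h$.

Start at any time $t_0\ge h$. Divide the later times into *windows* $(s,\lceil(1+1/h)s\rceil]$, and group them into *blocks* of $r$ windows. A block that starts at $t$ ends by time $e^{r/h}(t+h)\le\Gamma t$.

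Consider a block that starts at $t$ with $Z_l(t)\ge Z:=\sqrt{t_0t}$. Put $\kappa=\alpha^r/(2h+4)$. We claim that, except with probability $Ce^{-ct_0}$, either some window of the block starts at a time $s$ with $Q(s)>\kappa Z$, or the endpoints $s_0,\dots,s_r$ of its windows satisfy
$$Z_{l+j}(s_i)\ge\binom ij\alpha^jZ\qquad(0\le j\le i\le r). \tag{11}$$

We argue by induction on $i$. Assume (11) at $s_i$, and assume $Q(s_i)\le\kappa Z$. Fix $0\le j\le i$ and write $Y=\binom ij\alpha^jZ\ge\alpha^rZ$. At least $Y(2h+3)/(2h+4)$ existing entries have level at least $l+j$ and are not equilibrium actions. Each is drawn at least $1/(h+1)$ times in expectation during the next window. The expected number of draws of such entries is thus at least $\alpha Y(2h+3)/(2h+2)$.

The positions drawn in the histories are independent. By the Chernoff bound, there are at least $\alpha Y$ such draws except with probability $e^{-ct_0}$. Each creates an entry of level at least $l+j+1$. Pascal's rule now gives (11) at $s_{i+1}$, which proves the claim.

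By (10) and (11), the block ends at a time $t'$ with $Z_{l+d}(t')\ge\sqrt{t_0t'}$. Initially $Z_0(t_0)=2t_0$, whereas $Z_{2m}$ is always zero. So the second alternative cannot hold in all of the first $\lceil2m/d\rceil$ blocks. Except with probability $Cme^{-ct_0}$, we therefore reach a stopping time $s$ with
$$t_0\le s\le\Gamma^{\lceil2m/d\rceil}t_0,\qquad Q(s)\ge c\sqrt{t_0s}.$$

At time $s$, some action $a$ of a pure NE $\{a,b\}$ has at least $c\sqrt{t_0s}/m$ entries. Whenever $a$ is drawn, the reply is $b$ with probability at least $1/m$. So by time $2s$, action $b$ has at least $c\sqrt{t_0s}/m^2$ entries, except with probability $e^{-ct_0/m^2}$.

In each iteration of $(2s,4s]$, the pair $\{a,b\}$ is then drawn with conditional probability at least $ct_0/(m^3s)$. Given that draw, it is also the reply with probability at least $m^{-2}$. Therefore
$$P\big(T>4\Gamma^{\lceil2m/d\rceil}t_0\big)\le Cm\,e^{-ct_0/m^5}\qquad(t_0\ge h).$$
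Summing over $t_0$ gives $E[T]\le Cm^6\Gamma^{\lceil2m/d\rceil}$. Hence
$$\limsup_{m\to\infty}\frac{\log\tau(2,m)}{m}\le2\vartheta+\frac{2\log2}{d}.$$
Let $d\to\infty$ and then $\vartheta\downarrow\theta$. ■

## 7. Conclusion

We have determined the logarithm of the worst-case expected running time of MCFP-O. The answer is exact up to an absolute constant factor for three or more players, and asymptotically exact for two. A third player changes the dependence on the number of actions from exponential to doubly exponential. Independent draws multiply the frequencies of rare actions, and the multiplication compounds most quickly when the players discover new actions in turn. This produces the Fibonacci growth rate. Because MCFP-O depends only on best-reply sets, the same bounds hold for ordinal potential games.

Several questions remain. Our slow games are carefully structured, and the running time under independent random payoffs is not addressed here. It would also be useful to know how the growth rate changes when each reply is based on a fixed number of samples greater than one. Finally, ladder games require a reply to depend on the actions of many players at once. One may ask which restrictions on the interaction structure guarantee a polynomial running time.
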